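\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{extension}{Extension}

\newcommand{\bT}{\mathbb{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\veps}{\varepsilon}
\newcommand{\e}{\mathrm{e}}
\newcommand{\given}{\,|\,}

\title{A Short Proof of Supremum-norm Contraction\\ for Bayesian CART}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Castillo and Ro\v{c}kov\'a proved that dyadic Bayesian CART posteriors
contract in the supremum norm at the adaptive rate
$(\log^2 n/n)^{\alpha/(2\alpha+1)}$, both for independent wavelet coefficients
and for the $g$-prior for trees. We give a short proof that treats the two
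priors at once. Jensen's inequality bounds the posterior by a multiple of an
explicit measure under which the selected coefficients are independent and
centered at the data. What remains is a scalar computation with one Gaussian
integral. The argument lowers the requirement on the split probabilities
$\Gamma^{-l}$ from $\Gamma>2\e^3$ to $\Gamma\ge4$. One further paragraph covers
every $\Gamma>1$, as well as the polynomially decaying split probabilities of
Chipman, George and McCulloch.
\end{abstract}

\section{Introduction}

Bayesian CART \cite{cgm,dms} estimates a regression function by a histogram on
a random recursive partition. Its first contraction rates were obtained in
$L^2$-type losses \cite{rvdp,rs}, where the testing theory of \cite{ggv}
applies. Confidence bands call for the supremum norm, in which that theory
generally gives suboptimal rates. Adaptive supremum-norm rates were derived for
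spike-and-slab priors in \cite{hrs}, and for Bayesian CART by Castillo and
Ro\v{c}kov\'a \cite[Theorem 1]{cr}. The latter theorem underlies the
uncertainty quantification in \cite{cr}. It has since been carried over to
spatially varying smoothness \cite{rr} and to density estimation \cite{opt}.

The proof in \cite{cr} compares exact marginal likelihoods of nested trees and
then studies the Gaussian posterior on each tree. Under the $g$-prior, which
corresponds to the independent histogram heights used in practice, the wavelet
coefficients are correlated, and each of the three main lemmas needs a second
proof. These second proofs use a block decomposition of the prior precision
matrix, rank-one update formulas for determinants and inverses, and Varah's
bound for diagonally dominant matrices. We know of no other proof covering both
priors.

This work removes the correlations at the outset. For both priors, the
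exponential factor of the Gaussian prior density lies between
$\e^{-\|f\|_2^2/2}$ and $1$, {\em whatever the size of the tree}. Deleting this
factor therefore costs only a multiplicative constant that is bounded in
probability. After the deletion, the prior covariance enters only through its
determinant, and the error in each selected coefficient is a $\cN(0,2/n)$
variable that does not depend on the tree. No marginal likelihood, posterior
mean or posterior covariance of the original model has to be computed.

Several ingredients are borrowed. The plan of excluding fine scales and
retaining large coefficients is that of \cite{hrs,cr}. The two tree moves that
implement it, pruning a deepest split and growing a branch towards a signal,
are from \cite{cr}, as are the orders of the two thresholds. Our comparison
measure is a mixture of Gaussians centered at least-squares fits, of the kind
used to approximate sparse regression posteriors in \cite{csv}; here a
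one-sided bound suffices. Bounding a normalizing constant by Jensen's
inequality is standard \cite{ggv}. So is taking a fractional power of a
posterior weight before its expectation, see e.g.\ \cite{walker,bn}.

We work in the Gaussian white noise model $dX(t)=f_0(t)dt+n^{-1/2}dW(t)$,
$t\in[0,1]$. The Haar basis consists of $\psi_{-10}=\ind_{[0,1]}$ and
$\psi_{lk}=2^{l/2}\psi(2^l\cdot-k)$ for $l\ge0$, $0\le k<2^l$, where
$\psi=\ind_{(0,1/2]}-\ind_{(1/2,1]}$. In this basis, with $v=(l,k)$, one
observes
\[
X_v=\beta^0_v+\xi_v/\sqrt n,\qquad
\beta^0_v=\langle f_0,\psi_v\rangle,\qquad
\xi_v\stackrel{iid}{\sim}\cN(0,1).
\]

Section \ref{sec:priors} recalls the priors and Section \ref{sec:results}
states the results, which are discussed in Section \ref{sec:disc}. Theorem
\ref{thm} is proved in Section \ref{sec:proof}. Section \ref{sec:ext} treats
other tree priors and is not needed for the theorem.

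{\em Notation.} We write $l(v)$ for the level $l$ of $v=(l,k)$, and set
$L=\lfloor\log_2n\rfloor$. Let $V=\{(l,k):0\le l<L,\ 0\le k<2^l\}$. For
$T\subset V$ put $T'=T\cup\{(-1,0)\}$, so that $|V'|=2^L\le n$. Constants,
including those in $\lesssim$ and in the phrase ``$n$ large'', depend only on
the smoothness parameters $\alpha,M$ and on the fixed parameters of the prior.

\section{Trees and Wavelet Priors}\label{sec:priors}

\subsection{Priors on Trees}
The root is the node $(0,0)$, and the children of $(l,k)$ are $(l+1,2k)$ and
$(l+1,2k+1)$. We identify a full binary tree of depth at most $L$ with its set
of {\em internal} nodes. Thus a {\em tree} is a set $T\subset V$ that contains
the parent of each of its non-root elements. Its set of {\em leaves} $T_{ext}$
consists of the nodes outside $T$ whose parent is in $T$ (or of the root alone,
if $T=\emptyset$). One has $|T_{ext}|=|T'|$. {\em Splitting} a leaf $v\in V$
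produces the tree $T\cup\{v\}$.

The Galton--Watson prior with split probabilities $p_0,\dots,p_{L-1}$ is
\begin{equation}\label{gw}
\Pi_\bT(T)=\prod_{v\in T}p_{l(v)}\prod_{u\in T_{ext}}(1-p_{l(u)}),
\qquad p_L:=0.
\end{equation}
We denote by $\bT$ the set of trees of positive prior mass. For
$p_l=\Gamma^{-l}$ the root is always split, and $\bT$ is the set of nonempty
trees.

\subsection{Priors on $f$ and the $g$-prior}
Given $T\sim\Pi_\bT$, the prior $\Pi$ sets
\begin{equation}\label{prior}
f=\sum_{v\in T'}\beta_v\psi_v,\qquad
\beta_T:=(\beta_v)_{v\in T'}\sim\cN(0,\Sigma_T),\qquad
\beta_v=0\ \text{ for }v\notin T'.
\end{equation}
The function $f$ is a histogram on the cells $I_u=(k2^{-l},(k+1)2^{-l}]$,
$u=(l,k)\in T_{ext}$. Let $A_T$ be the square matrix that maps $\beta_T$ to the
heights of this histogram. The two covariances considered in \cite{cr} are
\begin{equation}\label{cov}
\Sigma_T=I\quad\text{(independent prior)},\qquad
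\Sigma_T=n(A_T^\top A_T)^{-1}\quad\text{($g$-prior with $g_n=n$)}.
\end{equation}
Only their eigenvalues will matter. As noted in \cite[Section 2.3]{cr}, the
families $(\psi_v)_{v\in T'}$ and $(2^{l(u)/2}\ind_{I_u})_{u\in T_{ext}}$ are
two orthonormal bases of the same space of histograms. Hence
$A_T=\mathrm{diag}(2^{l(u)/2})\,O$ with $O$ orthogonal, and for the $g$-prior
\begin{equation}\label{eig}
\Sigma_T=O^\top\mathrm{diag}\big(n2^{-l(u)}:u\in T_{ext}\big)\,O.
\end{equation}
Since $2^{l(u)}\le n$, all eigenvalues of $\Sigma_T$ are at least $1$ in both
cases of \eqref{cov}.

\section{Supremum-norm Rates for Bayesian CART}\label{sec:results}

Let $\cH(\alpha,M)$ be the set of continuous functions $f_0$ on $[0,1]$ with
\[
|\beta^0_{-10}|\le M,\qquad
|\beta^0_{lk}|\le m_l:=M2^{-l(\alpha+1/2)}\quad(l\ge0,\ 0\le k<2^l).
\]
As $\sum_k|\psi_{lk}|\le2^{l/2}$, the norm $\|f-f_0\|_\infty$ is at
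most\footnote{Display (18) of \cite{cr} counts the first term once more, with
weight $2^{-1/2}$. This changes the loss by a factor of at most $2$.}
\[
\ell_\infty(f,f_0):=|\beta_{-10}-\beta^0_{-10}|
+\sum_{l\ge0}2^{l/2}\max_{0\le k<2^l}|\beta_{lk}-\beta^0_{lk}|.
\]

\begin{theorem}\label{thm}
Let $\Pi$ be the prior \eqref{gw}--\eqref{prior} with $p_l=\Gamma^{-l}$ for
$l<L$, where $\Gamma\ge4$, and with either covariance in \eqref{cov}. Let
$\alpha,M>0$ and
\[
\veps_n=\left(\frac{\log^2n}{n}\right)^{\frac{\alpha}{2\alpha+1}}.
\]
There is a constant $C$ such that, for $n$ large,
\begin{equation}\label{statement}
\sup_{f_0\in\cH(\alpha,M)}
E_{f_0}\Pi\big[\ell_\infty(f,f_0)>C\veps_n\given X\big]\le n^{-1/17}.
\end{equation}
The same bound holds with $\|f-f_0\|_\infty$ in place of $\ell_\infty(f,f_0)$.
\end{theorem}

This contains Theorem 1 of \cite{cr}, which assumes $\Gamma>2\e^3$ and
$\alpha\le1$, has an arbitrary sequence $M_n\to\infty$ in place of $C$, and
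asserts convergence to zero. In fact, exponential decay of the split
probabilities is not needed.

\begin{extension}\label{ext}
Let $\Pi_\bT$ be any prior whose support $\bT$ is the set of all trees, or of
all nonempty trees. Suppose that for some constants $c,\kappa>0$ and $n$ large,
\begin{equation}\label{ratio}
n^{-c}\le\frac{\Pi_\bT(T\cup\{v\})}{\Pi_\bT(T)}\le\kappa
\qquad(T\in\bT,\ v\in T_{ext}\cap V).
\end{equation}
Then \eqref{statement} holds for both covariances in \eqref{cov}.
\end{extension}

For a Galton--Watson prior the ratio in \eqref{ratio} is
$p_l(1-p_{l+1})^2/(1-p_l)$, with $l=l(v)$. The extension therefore covers
$p_l=\Gamma^{-l}$ for every $\Gamma>1$, as well as the original proposal
$p_l=a(1+l)^{-\gamma}$ of \cite{cgm}, for any $0<a<1$ and $\gamma\ge0$. It also
covers the uniform distribution on trees.

\section{Discussion}\label{sec:disc}

The proof shows that trees are selected essentially by a penalized likelihood
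rule: splitting $v$ gains $nX_v^2/2$ in log-weight and costs a multiple of
$\log n$. Reaching an isolated signal may take of order $\log n$ splits. This
accounts for the factor $\log^2n$ in $\veps_n$; a matching lower bound, stated
for the independent prior on smooth wavelets, is \cite[Theorem 2]{cr}. Of the
cost of a split, at least $\frac12\log(n/2)$ comes from the Gaussian
normalizing constant, which is why Extension \ref{ext} asks so little of the
tree prior. Similarly weak conditions on the inclusion probabilities of
spike-and-slab priors appear in \cite[Theorem 3]{rr}.

Our results concern dyadic splits in white noise. We do not revisit the
confidence bands, Bernstein--von Mises theorems or non-dyadic partitions of
\cite{cr}.

\section{Proof of Theorem \ref{thm}}\label{sec:proof}

Section \ref{sec:flat} replaces the posterior by a simpler measure $Q_X$.
Section \ref{sec:trees} locates the trees drawn from $Q_X$, and Section
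\ref{sec:rate} bounds the loss. Throughout, $f_0\in\cH(\alpha,M)$ and $n\ge4$
is large. The variables $Z_v=\sqrt nX_v$ are independent $\cN(\mu_v,1)$, with
$\mu_v=\sqrt n\beta^0_v$. Completing the square gives
\begin{equation}\label{gauss}
E_{f_0}\e^{tZ_v^2}=(1-2t)^{-1/2}\exp\Big(\frac{t\mu_v^2}{1-2t}\Big),
\qquad t<1/2.
\end{equation}

\subsection{Removing the Gaussian Factor}\label{sec:flat}
Given $X$, let $Q_X$ be the following law of $(T,\beta)$. Draw $T\in\bT$ with
probability proportional to
\[
w(T)=\Pi_\bT(T)\,\det(n\Sigma_T)^{-1/2}\prod_{v\in T'}\e^{Z_v^2/2}.
\]
Independently, draw iid $\cN(0,1)$ variables $(\zeta_v)_{v\in V'}$. Set
$\beta_v=X_v+\zeta_v/\sqrt n$ for $v\in T'$, and $\beta_v=0$ otherwise.

\begin{lemma}\label{lem:flat}
For every measurable set $B$ of pairs $(T,\beta)$,
\[
E_{f_0}\Pi[B\given X]\le4\,\e^{\|f_0\|_2^2}\big(E_{f_0}Q_X[B]\big)^{1/2}.
\]
\end{lemma}

\begin{proof}
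Let $h=\exp(-\beta_T^\top\Sigma_T^{-1}\beta_T/2)$. By Bayes' formula, the
posterior density of $(T,\beta_T)$ is proportional to
\[
\frac{\Pi_\bT(T)\,h}{\det(2\pi\Sigma_T)^{1/2}}
\prod_{v\in T'}\e^{nX_v\beta_v-n\beta_v^2/2}
=h\cdot w(T)\prod_{v\in T'}\sqrt{\frac n{2\pi}}\,\e^{-n(\beta_v-X_v)^2/2}.
\]
That is, $\Pi[B\given X]=\int_Bh\,dQ_X\big/\int h\,dQ_X$. The eigenvalues of
$\Sigma_T$ are at least $1$, so $\e^{-\|\beta\|_2^2/2}\le h\le1$. With
$R=\sum_{v\in V'}X_v^2$ we have $\int\|\beta\|_2^2\,dQ_X\le R+|V'|/n\le R+1$.
Jensen's inequality gives $\int h\,dQ_X\ge\e^{-(R+1)/2}$, whence
\[
\Pi[B\given X]\le\e^{(R+1)/2}\,Q_X[B].
\]
By \eqref{gauss} with $t=1/n$,
$E_{f_0}\e^{R}\le(1-2/n)^{-n/2}\e^{2\|f_0\|_2^2}\le4\e^{2\|f_0\|_2^2}$. The
claim follows from the Cauchy--Schwarz inequality, since $Q_X[B]^2\le Q_X[B]$
and $2\sqrt\e\le4$.
\end{proof}

\subsection{Deep Trees and Missed Signals}\label{sec:trees}
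Let $b=2+\log_2\Gamma$. We first record the effect of a single split on $w$.

\begin{lemma}\label{lem:split}
If $T\in\bT$ and $v\in V$ is a leaf of $T$ at level $l$, then
\[
n^{-b}\,\e^{Z_v^2/2}\le\frac{w(T\cup\{v\})}{w(T)}
\le\frac{2\cdot4^{-l}}{\sqrt n}\,\e^{Z_v^2/2}=:r_v.
\]
\end{lemma}

\begin{proof}
Here $l\ge1$, so $p_l,p_{l+1}\le1/4$. The split multiplies $\Pi_\bT(T)$ by
$p_l(1-p_{l+1})^2/(1-p_l)$, which lies in
$[\frac12\Gamma^{-l},\frac43\Gamma^{-l}]$. It multiplies $\det(n\Sigma_T)$ by
$n$ for the independent prior and, by \eqref{eig}, by
$(n^22^{-l-1})^2/(n^22^{-l})=n^22^{-l-2}$ for the $g$-prior. As $2^{l+1}\le n$,
both numbers lie in $[n/2,n^2]$. It remains to use
$n^{-\log_2\Gamma}\le\Gamma^{-l}\le4^{-l}$.
\end{proof}

Define the two thresholds
\[
\delta=\sqrt{\frac{\log n}{n}},\qquad
\lambda=\sqrt{12b}\,\frac{\log n}{\sqrt n}\ \ge3\delta,
\]
and let $J$ be the first level with $m_J\le\delta/2$. For $n$ large, $J\ge1$.

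\begin{lemma}\label{lem:trees}
We have
\begin{align}
E_{f_0}Q_X\big[\,l(v)\ge J\text{ for some }v\in T\,\big]
&\le2Ln^{-1/8},\label{deep}\\
E_{f_0}Q_X\big[\,|\beta_v^0|>\lambda\text{ for some }v\in V\setminus T\,\big]
&\le nL\,\e^{-b\log^2n}.\label{miss}
\end{align}
\end{lemma}

\begin{proof}
Fix $v\in V$ at a level $l\ge J$, and let $P_v$ be the set of trees in which
both children of $v$ are leaves. The map $T\mapsto T\setminus\{v\}$ sends $P_v$
injectively into $\bT$, so $Q_X[P_v]\le r_v$ by Lemma \ref{lem:split}. A
probability is at most its square root. Thus \eqref{gauss} with $t=1/4$,
together with $\mu_v^2\le nm_J^2\le(\log n)/4$, gives
\[
E_{f_0}Q_X[P_v]\le E_{f_0}\sqrt{r_v}
=2^{1-l}n^{-1/4}\e^{\mu_v^2/2}\le2^{1-l}n^{-1/8}.
\]
A tree $T$ belongs to $P_v$ whenever $v$ is a deepest element of $T$. Summing
over the $2^l$ nodes of each level $J\le l<L$ proves \eqref{deep}.

Now fix $v\in V$ with $|\beta^0_v|>\lambda$. If $v\notin T$, then one of the at
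most $L$ nodes $u$ on the path from the root to $v$ is a leaf of $T$. For a
fixed $u$, adding the path from $u$ to $v$, endpoints included, is an injective
map on the trees that have $u$ as a leaf. It consists of at most $L$ splits,
the last one at $v$, so it multiplies $w$ by at least $n^{-bL}\e^{Z_v^2/2}$.
Hence $Q_X[v\notin T]\le Ln^{bL}\e^{-Z_v^2/2}$. By \eqref{gauss} with
$t=-1/2$, and since $L\le2\log n$ and $\mu_v^2\ge12b\log^2n$,
\[
E_{f_0}Q_X[v\notin T]\le L\,\e^{2b\log^2n-\mu_v^2/4}\le L\,\e^{-b\log^2n}.
\]
Summing over at most $n$ nodes $v$ proves \eqref{miss}.
\end{proof}

\subsection{Bounding the Loss}\label{sec:rate}
Draw $X$ under $f_0$ and then $(T,\zeta)$ as in the definition of $Q_X$. For
$v\in T'$,
\[
\beta_v-\beta^0_v=(\xi_v+\zeta_v)/\sqrt n.
\]
The variables $\xi_v+\zeta_v$, $v\in V'$, are $\cN(0,2)$, so
$\max_{v\in V'}|\xi_v+\zeta_v|>3\sqrt{\log n}$ has probability at most
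$2n\cdot n^{-9/4}$. Discard this event and the two events of Lemma
\ref{lem:trees}, which have total probability $\lesssim Ln^{-1/8}$. Then
$|\beta_v-\beta^0_v|\le3\delta\le\lambda$ on $T'$, and we claim that
\begin{equation}\label{coord}
|\beta_v-\beta^0_v|\le\min(\lambda,6m_l)
\qquad\text{for all }v=(l,k),\ l\ge0.
\end{equation}
If $v\in T$, then $l<J$, so $3\delta<6m_l$. If $v\notin T$, the error is
$|\beta^0_v|\le m_l$. It is also at most $\lambda$: for $l<L$ because the event
in \eqref{miss} was discarded, and for $l\ge L$ because
$m_l\le M\sqrt{2/n}\le\lambda$ for $n$ large. This proves \eqref{coord}.

Cutting the sum over levels at $N=\lambda^{-2/(2\alpha+1)}\ge1$, we obtain
\[
\ell_\infty(f,f_0)\le\lambda+\lambda\sum_{l:\,2^l\le N}2^{l/2}
+6M\sum_{l:\,2^l>N}2^{-l\alpha}
\lesssim\lambda\sqrt N+N^{-\alpha}\lesssim\veps_n.
\]
Thus $E_{f_0}Q_X[\ell_\infty(f,f_0)>C\veps_n]\lesssim Ln^{-1/8}$ for some
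constant $C$. Finally, $\|f_0\|_2^2\le M^2(1+\sum_{l\ge0}4^{-l\alpha})$ on
$\cH(\alpha,M)$. By Lemma \ref{lem:flat}, the left side of \eqref{statement} is
therefore $\lesssim\sqrt L\,n^{-1/16}=o(n^{-1/17})$. \qed

\section{Proof of Extension \ref{ext}}\label{sec:ext}

Lemma \ref{lem:flat} holds for any tree prior. By \eqref{ratio} and the same
determinant computation, Lemma \ref{lem:split} holds with $b=c+1$ and
$r_v=\kappa\sqrt{2/n}\,\e^{Z_v^2/2}$. The proof of \eqref{miss} is unchanged,
and only \eqref{deep} needs a substitute.

We prune a whole subtree instead of one node. For $l(v)\ge J$, formula
\eqref{gauss} gives $E_{f_0}\sqrt{r_v}\le\rho:=2\sqrt\kappa\,n^{-1/8}$. For $u$
at level $J$, let $T_u$ be the set of elements of $T$ that equal $u$ or descend
from it. If $T$ has an element at level $J+8$ or deeper, then $|T_u|\ge9$ for
some such $u$. Fix $u$ and a possible nonempty value $D$ of $T_u$. The map
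$T\mapsto T\setminus D$ sends $\{T:T_u=D\}$ injectively into $\bT$, and is
undone by splitting the nodes of $D$ from the top down. Hence
$Q_X[T_u=D]\le\prod_{v\in D}r_v$. Taking square roots and using independence,
$E_{f_0}Q_X[T_u=D]\le\rho^{|D|}$. There are at most $n$ choices of $u$. For
each there are at most $4^s$ sets $D$ of size $s$, because $D$ is determined by
listing, in breadth-first order, which of the two children of each of its nodes
belong to $D$. Consequently, for $n$ large,
\[
E_{f_0}Q_X\big[\,l(v)\ge J+8\text{ for some }v\in T\,\big]
\le n\sum_{s\ge9}(4\rho)^s\lesssim n^{-1/8}.
\]
For $l<J+8$ we have $m_l\ge2^{-8\alpha-4}m_{J-1}>2^{-8\alpha-4}\delta/2$.
Section \ref{sec:rate} now applies, with the constant $6$ replaced by
$6\cdot2^{8\alpha+4}$. \qed

\end{document}
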